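# Polynomial Time Learnability of LL(1) Grammars, and of LL(k) Grammars over a Fixed Alphabet, from MAT

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We show that LL(1) grammars are exactly learnable in deterministic polynomial time from membership queries and equivalence queries. Every hypothesis is an LL(1) grammar, and no representative sample or structural information is given. The time is polynomial in the number of nonterminals, the size of the alphabet and the length of the longest counterexample. For each fixed $k\ge2$ and each fixed alphabet, the same holds for LL($k$) grammars with LL($k$) hypotheses. The learner describes a nonterminal by one of its words and the detours from that word. A transfer lemma moves a refutation from one context to another, and this bounds the number of contexts to be examined.

**key words:** *learning via queries, LL(k) grammars, MAT learning, representative sample*

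## 1. Introduction

Angluin [2] proved that regular languages are polynomial time learnable from a minimally adequate teacher (MAT), who answers membership and equivalence queries. Under cryptographic assumptions this is impossible for general context-free grammars [4]. It is natural to ask about the grammars from which deterministic parsers are built.

For top-down parsing, the known results concern simple deterministic grammars, that is, LL(1) grammars in Greibach normal form without $\varepsilon$-rules. Ishizaka [6] learned them with equivalence queries on arbitrary context-free grammars. Tajima, Tomita and Wakatsuki [11] kept the hypotheses simple deterministic, but required a representative sample in the style of [1], a set of words which uses every rule of the target. Later work [12] dispensed with equivalence queries and retained the sample. The conclusion of [11] raises the questions of obtaining such a sample and of treating other classes. Polynomial time MAT algorithms are also known for congruential languages [5] and deterministic one-counter automata [8]. To our knowledge, none has been published for LL(1) grammars.

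This paper removes the sample and enlarges the class. We learn all LL(1) grammars with LL(1) hypotheses. Over a fixed alphabet we learn each level of the LL($k$) hierarchy [7], [9] with hypotheses from the same level.

There are two difficulties. First, the language of a nonterminal need not be prefix-free, so the learner must find out which lookaheads end it. Second, a learner which collects its own sample also collects words for its wrong nonterminals. These words produce more wrong nonterminals, and the growth must be stopped.

Testing a nonterminal through a context with a shortest suffix is Ishizaka's idea [6], also used in [11]. Tracing a counterexample to a wrong rule follows Shapiro [10] and Angluin [3]. The basic facts on LL($k$) derivations go back to Rosenkrantz and Stearns [9]. The new ingredients are the detours with return maps (Lemma 7) and the transfer of refutations (Lemma 8).

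## 2. Definitions

### 2.1 Basic Definitions

Let $G=(N,\Sigma,P,S)$ be a context-free grammar, in which $\varepsilon$-rules are allowed. $L_G(\sigma)$ is the set of terminal words derived from $\sigma$. A symbol is *nullable* if it derives $\varepsilon$.

Fix $k\ge1$ and an end marker $\#\notin\Sigma$. Let $\Gamma=\Sigma\cup\{\#\}$ and $\Lambda=\Gamma^k$. The *lookahead* $\lambda(s)$ is the prefix of $s$ of length $k$. A condition $\lambda(s)\in E$ is false if $|s|<k$. We write $y_j$ for the prefix of $y$ of length $j$, $u^{-1}K=\{s\mid us\in K\}$, and $u^{-1}(us)=s$. Two words are *comparable* if one is a prefix of the other.

$G$ is *LL($k$)* if, for every left sentential form $uA\sigma$ with $u\in\Sigma^*$ and all distinct rules $A\to\mu$, $A\to\nu$, the sets $\lambda(L_G(\mu\sigma)\#^k)$ and $\lambda(L_G(\nu\sigma)\#^k)$ are disjoint.

For $y\in\Sigma^*$, let
$$Y(y)=\{y_jq\mid 0\le j\le|y|,\ q\in\Sigma^*,\ |q|<k\}.$$
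This set is prefix-closed. For $k=1$ it is the set of prefixes of $y$. If $x\in Y(y)$, then every word of $Y(x)$ which is not longer than $x$ belongs to $Y(y)$. We call this the *closure property*.

Let $\alpha\subseteq\Sigma^*$ and $\emptyset\ne\gamma\subseteq\Sigma^*\#^k$. The product $\alpha\gamma$ is *deterministic* if $\lambda(h)\ne\lambda(t'h')$ whenever $t,tt'\in\alpha$, $t'\ne\varepsilon$ and $h,h'\in\gamma$. In that case,
$$t,a\in\alpha,\quad h\in\gamma,\quad \lambda(r)\in\lambda(\gamma),\quad tr=ah\quad\Longrightarrow\quad a=t. \tag{1}$$
Indeed, take $h_0\in\gamma$ with $\lambda(h_0)=\lambda(r)$. Then $a=tt'$ gives $\lambda(h_0)=\lambda(t'h)$, and $t=at'$ gives $\lambda(h)=\lambda(t'h_0)$. In particular the product is *unambiguous*: each word has at most one factorization.

Let $FL(\alpha)$ be the set of letters $c$ such that $t,tct'\in\alpha$ for some $t,t'$. For $k=1$, the product is deterministic iff $FL(\alpha)\cap\lambda(\gamma)=\emptyset$.

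**Lemma 1:** Let $u\sigma\sigma'$, with $u\in\Sigma^*$, be a left sentential form of an LL($k$) grammar which derives a terminal word. Then the product of $L_G(\sigma)$ and $L_G(\sigma')\#^k$ is deterministic.

**Proof:** Suppose $\lambda(h)=\lambda(t'h')$. The leftmost derivations of $uth$ and $utt'h'$ from $u\sigma\sigma'\#^k$ use the same rules while the terminal prefix has length at most $|ut|$. Within these steps the first rewrites $\sigma$ into $t$. So does the second, and $t'=\varepsilon$. □

### 2.2 Frames

Let $L_t$ be the target language and $L=L_t\#^k$. A *residual* is a language $R=u^{-1}L\cap M\Gamma^*$, represented by $u\in\Sigma^*$ and $M\subseteq\Lambda$.

**Definition 2:** An *anchor* is a triple $(R,y,z)$ where $R$ is a residual, $y\in\Sigma^*$, $yz\in R$, and

- (A1) $xz\notin R$ for every $x\in Y(y)$ shorter than $y$;
- (A2) $yr\notin R$ for every proper suffix $r$ of $z$.

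A *frame* $F=(R,y,z,E)$ is an anchor with a set $E\subseteq\Lambda$ containing $\lambda(z)$. Its *body* $I_F\subseteq\Sigma^*$ is defined by induction on length:

$t\in I_F$ iff $tz\in R$ and no proper prefix $t'$ of $t$ satisfies both $t'\in I_F$ and $\lambda(t'^{-1}tz)\in E$.

An *exit* of $s\in\Gamma^*$ is a prefix $t\in I_F$ with $\lambda(t^{-1}s)\in E$. The frame *passes* $s$ if one of the following holds, and otherwise it *fails* on $s$.

- $s$ has no exit and $s\notin R$.
- $s$ has exactly one exit $t$, and for $s=tr$ we have $s\in R\iff yr\in R$. □

The body is a guess for the language of a nonterminal, and $y\in I_F$ is one of its words. Membership in $I_F$ and passing are decidable in polynomial time with membership queries.

For $k=1$, we have $t\in I_F$ iff $tz\in R$ and no proper prefix $t'$ with $t'z\in R$ is followed in $t$ by a letter of $E$. In this case no word has two exits, and the body can only shrink when $E$ grows.

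**Lemma 3:** Let $R=\alpha\gamma$ be deterministic. Suppose that $y\in\alpha$ has no proper prefix in $\alpha$, that $yz\in R$, and that (A2) holds. Then $z\in\gamma$ and no proper suffix of $z$ is in $\gamma$. Hence in every factorization $tz=ah$ with $a\in\alpha$, $h\in\gamma$, the word $a$ is a prefix of $t$. If $F=(R,y,z,E)$ is a frame, the following also hold.

(i) If $E=\lambda(\gamma)$, then $I_F=\alpha$ and $F$ passes every word.

(ii) If $k=1$ and $E\supseteq\Lambda-FL(\alpha)$, then $I_F$ consists of the words $t\in\alpha$ in which no proper prefix belonging to $\alpha$ is followed by a letter of $E$. Every word of $R$ has an exit.

**Proof:** In a factorization of $yz$, the $\gamma$-part is a suffix of $z$. Every suffix $h\in\gamma$ of $z$ satisfies $yh\in R$, so it equals $z$ by (A2).

In both (i) and (ii) we have $\lambda(\gamma)\subseteq E$. The descriptions of $I_F$ follow by induction on $|t|$: if $tz=ah$ and $a\ne t$, then $tz$ has an exit no longer than $a$. In (i), determinism excludes an earlier exit when $t\in\alpha$.

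A word $ah\in R$ has an exit, namely its shortest prefix in $\alpha$ which is followed by a lookahead in $E$. In (i), determinism excludes two exits. At an exit $t$, (1) gives $tr\in R\iff r\in\gamma\iff yr\in R$. □

## 3. Settings of Queries

The learner knows $\Sigma$ and $k$. The target is $L_t=L(G_t)$ for an unknown LL($k$) grammar $G_t=(N_t,\Sigma,P_t,S_t)$.

(1) $MEMBER(v)$ tells whether $v\in L_t$.

(2) $EQUIV(G)$ takes an LL($k$) grammar $G$. It returns "yes" if $L(G)=L_t$, and otherwise an arbitrary word on which the two languages differ.

Equivalence of LL($k$) grammars is decidable [9], so this teacher is computable. We denote by $\ell$ the length of the longest counterexample received so far.

## 4. The Main Result

**Theorem 4:** There is a deterministic algorithm which uses only the queries of Section 3 and halts with an LL($k$) grammar for $L_t$. At every moment its running time satisfies the following.

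(a) For $k=1$, it is polynomial in $|N_t|$, $|\Sigma|$ and $\ell$.

(b) For fixed $k\ge2$ and fixed $\Sigma$, it is polynomial in $|N_t|$ and $\ell$. □

No normal form is assumed for $G_t$. In (b), the degree of the polynomial depends on $k$ and $|\Sigma|$. The output need not be a smallest grammar. For a simple deterministic target, the hypotheses are LL(1) but need not be simple deterministic.

## 5. The Learning Algorithm

Figure 1 shows the algorithm. The *root frame* $F_0$ has body $L_t$ and passes every word.

```
ask EQUIV on a grammar for the empty language; halt if "yes";
v := the counterexample;  y := a shortest word of Y(v) in L_t;
F_0 := (L, y, #^k, {#^k});  W := {};  B := |v|;
repeat
  for every frame F reached from F_0, and every port p of F:
    (step 1) choose the candidate, if there is one;
    (step 2) make the local frame;
             on an obstruction, Repair and start the next round;
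    (step 3) choose its representative, which is now reached;
  (step 4) make H and H_B;
           on a conflict, Diagnose or Repair and start the next round;
  (step 5) if EQUIV(H_B) = "yes" then output H_B and halt;
           v := the counterexample;
           if H is right on v then B := 2|v| else Diagnose;
until (forever)
```
**Fig. 1** The learning algorithm.

### (step 1) chooses a word for each detour

Let $F=(R,y,z,E)$ with $R=u^{-1}L\cap M\Gamma^*$. A *port* of $F$ is a word $p=y_iw$ with $w\in\Sigma^+$ and $|w|\le k$. Put
$$R_p=\{s\mid ps\in R,\text{ and }ps\text{ has no exit shorter than }p\}.$$
This is the residual $(up)^{-1}L\cap M'\Gamma^*$, where $M'$ consists of those $w'\in\Lambda$ for which $\lambda(pw')\in M$ and $pw'$ has no exit shorter than $p$. For $k=1$, $M'$ is always $\Lambda$ or $\emptyset$. By Definition 2,
$$pt\in I_F\iff tz\in R_p\text{ and no proper prefix }t'\text{ of }t\text{ has }pt'\in I_F,\ \lambda(t'^{-1}tz)\in E. \tag{2}$$
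Thus any frame of the form $(R_p,x,z,E)$ has body $p^{-1}I_F$.

The *site* of the port is the triple formed by the anchor of $F$, the word $p$ and the set $M'$. All data of the learner on a port are attached to its site. The next lemma is used only in the analysis.

**Lemma 5:** To each site with $R_p\neq\emptyset$ one can assign a pair of languages $(\alpha,\beta)$, called its *type*, such that the following hold.

(a) $R_p$ is a deterministic product $\alpha\gamma$ and an unambiguous product $\beta\gamma_0$.

(b) $yz=v_1v_2$ with $v_2\in\gamma$. Unless $k\ge2$ and $v_2=\#^k$, we have $v_1r\in R\iff r\in\gamma$ for all $r$ with $\lambda(r)\in\lambda(\gamma)$.

(c) If $k=1$, then $\beta=\alpha$. If $k\ge2$, $x\in\Sigma^*$ has no proper prefix in $\alpha$, and $x'\in Y(x)$, then no word of $\beta$ shorter than $|x'|+k$ is comparable with $x'$.

The number $\tau$ of types is at most $|N_t||\Sigma|+1$ for $k=1$. It is polynomial in $|N_t|$ for fixed $k$ and $\Sigma$.

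**Proof:** Write $uy_i=u_0e$ with $|e|=\min\{|uy_i|,k-1\}$. The leftmost derivations of all words with prefix $uy_i$ agree until they reach a common form $u_0\sigma$. Writing $L(\sigma)$ for $L_{G_t}(\sigma)$, we get $(uy_i)^{-1}L=e^{-1}(L(\sigma)\#^k)$. Delete from $\sigma$ the symbols which derive only $\varepsilon$.

We shall split $\sigma=\sigma_1\sigma_2$ and put $\gamma=L(\sigma_2)\#^k$. Let $v_2$ be the part of $uyz$ derived from $\sigma_2\#^k$. Lemma 1 and (1) then give $uv_1r\in L\iff r\in\gamma$ whenever $\lambda(r)\in\lambda(\gamma)$.

Let $k=1$, so that $w$ is a letter and $M=M'=\Lambda$. End $\sigma_1$ at the first symbol $X$ which derives a word beginning with $w$. The earlier symbols are nullable. If $X$ is also nullable, then $w\notin\lambda(\gamma)$ by Lemma 1. Hence $R_p=\alpha\gamma$ with $\alpha=w^{-1}L(\sigma_1)=w^{-1}L(X)$. This proves all claims for $k=1$.

Let $k\ge2$. Take for $\sigma_1$ the shortest prefix with $3k$ non-nullable symbols, or all of $\sigma$ if there is none. Put
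$$\alpha=\{t\in(ew)^{-1}L(\sigma_1)\mid\lambda(t\#^k)\in M'\}.$$
Either all words of $L(\sigma_1)$ have length at least $|ew|+k$, or $\gamma=\{\#^k\}$. So $R_p=\alpha\gamma$, and the product is deterministic by Lemma 1. If $v_2\ne\#^k$, then $|v_1|\ge k$ and $\lambda(v_1r)=\lambda(yz)\in M$. This gives (b).

If $\sigma_2$ has a shortest prefix $\sigma_3$ with $2k$ non-nullable symbols, put $\beta=\alpha L(\sigma_3)$ and let $\gamma_0$ come from the rest of $\sigma_2\#^k$. Lemma 1 gives unambiguity. Otherwise put $\beta=R_p$ and $\gamma_0=\{\varepsilon\}$.

For (c), let $x'=x_jq$ with $|q|<k$. A word of $\alpha$ comparable with $x'$ has length at least $j$. In the first case, a word of $\beta$ comparable with $x'$ therefore has length at least $j+2k$. In the second case, (c) holds because the words of $\beta$ end in $\#^k$.

It remains to count the types. If $X\sigma'$ is a suffix of $\sigma$ and $X$ is nullable, Lemma 1 shows that $\lambda(L(X\sigma')\#^k)$ properly contains $\lambda(L(\sigma')\#^k)$. So runs of nullable symbols are shorter than $|\Lambda|$. The type is therefore determined by $e$, $w$, $M'$ and a string of $O(k|\Lambda|)$ grammar symbols. □

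The learner keeps one global set $W$, which is a union of sets $Y(v)$. Each site has a suffix-closed set $V$ and a set of *discarded* words, both initially empty. To *insert* a word is to add all its suffixes to $V$. Every inserted word will end with $z$, and the first one will belong to $R_p$.

For $x\in W$, let $z_x$ be the shortest word of $V$ with $xz_x\in R_p$, taking the oldest in case of a tie. The *candidate* of the site is the first undiscarded $x\in W$, in length-lexicographic order, such that $z_x$ exists and $(R_p,x,z_x)$ is an anchor. There may be no candidate.

### (step 2) makes the local frames

Let $x$ be the candidate. Let $\bar x$ be the first word of $Y(x)$ with $\bar xz\in R_p$, if one exists. The port is a *jump* if $\bar x$ exists and either $k\ge2$ or $\bar x\ne x$. Otherwise it is a *call*. Put $x^\circ=\bar x$ for a jump and $x^\circ=x$ for a call. The learner first checks for the following *obstruction*.

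(O1) $x^\circ r\in R_p$ for a proper suffix $r$ of $z$.

Assume that (O1) does not occur. The *local frame* of a jump is $F_p=(R_p,\bar x,z,E)$, where (A1) follows from the closure property.

For a call, $xz\in R_p$ iff $z_x=z$. Such a call is *closing*, and it can occur only for $k=1$. Let $J=\{j\mid 0\le j\le|y|-k\}$, and add $|y|$ to $J$ if the call is closing. For each site and each pair $(x,z_x)$, the learner keeps a *return map*
$$d:\Lambda\to\{dead\}\cup J\cup\{inner\}.$$
The local frame of the call is $F_p=(R_p,x,z_x,E_d)$, where $E_d=\{w\mid d(w)\ne inner\}$. The value $d(w)=j$ is a guess that, on lookahead $w$, the detour rejoins $y$ at position $j$.

There are two kinds of *errors* of a call.

- (E1) A word $s$ on which $F_p$ fails. If $s$ has a unique exit $t$, the lookahead of the error is $\lambda(t^{-1}s)$.
- (E2) A word $r$ such that either $d(\lambda(r))=dead$ and $xr\in R_p$, or $d(\lambda(r))=j$ and exactly one of $xr\in R_p$ and $y_jr\in R$ holds. Its lookahead is $\lambda(r)$.

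On finding an error, the learner records it and *revises* the call as follows.

- For $k=1$, initially $d$ is $dead$ everywhere. An error with lookahead $c$ moves $d(c)$ to the next value in the order $dead$, $J$ ascending, $inner$. The word $x$ is discarded if the error is of kind (E1) with no exit, or if $d(\lambda(z_x))$ becomes $inner$.
- For $k\ge2$, the learner lists all maps which take one value $j\in J$ on a set containing $\lambda(z_x)$, and the value $inner$ elsewhere. An error replaces $d$ by the next map. When no map is left, $x$ is discarded and the candidate is chosen again.

The second obstruction is the following.

(O2) The call is closing and $E\not\subseteq E_d$.

**Lemma 6:** From an obstruction one can compute a word on which $F$ fails.

**Proof:** In (O1), the word $px^\circ r$ is in $R$ and has no exit shorter than $p$. No proper prefix $t$ of $x^\circ$ has $tz\in R_p$, so by (2) there is no exit shorter than $px^\circ$. Any exit therefore leaves a proper suffix of $z$. By (A2), $F$ fails on this word.

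In (O2), let $c$ be the letter of $E$ which became $inner$ first. Just before that revision, $d(c)=|y|$ and $E\subseteq E_d$. The recorded error provides a word $r$ beginning with $c$, and a word $t$ in the body of $F_p$ at that time, such that exactly one of $tr\in R_p$ and $yr\in R$ holds. For (E2) take $t=x$; for (E1) take either $x$ or the exit. Since bodies shrink as the set of lookaheads grows, $t$ is in the body $p^{-1}I_F$ of $(R_p,x,z,E)$. So $F$ fails on $ptr$. □

**Lemma 7:** At a site with $V\ne\emptyset$ and type $(\alpha,\beta)$, the following always hold.

(a) No word of $\alpha$ has been discarded.

(b) A candidate has no proper prefix in $\alpha$. If $W\cap\alpha\ne\emptyset$, a candidate exists.

(c) If $k=1$ and a call without (O1) has its candidate in $\alpha$, then $E_d\supseteq\Lambda-FL(\alpha)$.

**Proof:** We use induction on time. First we derive (b) from (a). If $W\cap\alpha=\emptyset$, then (b) holds because $W$ is prefix-closed. Otherwise let $x$ be a shortest word of $W\cap\alpha$. The first inserted word has a suffix in $\gamma$, so $z_x$ exists, and (A2) holds by its choice. By Lemma 3, any $x'$ with $x'z_x\in R_p$ has a prefix in $\alpha$. If $x'\in Y(x)$ were shorter than $x$, this prefix would be in $W$ by the closure property, a contradiction. So (A1) holds. Hence a candidate exists and is no longer than $x$, which gives (b).

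A word is discarded only while it is the candidate of a call without (O1). Let $x\in\alpha$ be such a candidate, and take $v_1,v_2$ from Lemma 5. As $xv_2\in R_p$ and (O1) does not occur, we have $v_1=y_j$ and $v_2=qz$ for some $j$ and $q$. If $|q|<k$, then $xq\in Y(x)$. Since the port is a call, this forces $k=1$ and $q=\varepsilon$, and the call is closing. In every case $j\in J$, and the exception in Lemma 5(b) does not apply.

For $k\ge2$, consider the map with value $j$ on $\lambda(\gamma)$ and $inner$ elsewhere. It is listed, since $z_x\in\gamma$. It has no error by Lemma 3(i) and Lemma 5(b). So $x$ is not discarded.

For $k=1$, let $c\notin FL(\alpha)$. If $t\in\alpha$ and $r$ begins with $c$, then $tr\in R_p\iff r\in\gamma$. Define the correct value of $c$ to be $j$ if $c\in\lambda(\gamma)$, and $dead$ otherwise. Suppose that no such letter has yet been moved beyond its correct value. Then Lemma 3(ii) applies. So every error (E1) has an exit, and its lookahead is in $FL(\alpha)$. A letter at its correct value has no error (E2) either. The supposition is therefore preserved, which proves (c). It also proves (a), because $\lambda(z_x)\in\lambda(\gamma)$ lies outside $FL(\alpha)$. □

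### (step 3) merges frames

The learner keeps a list of stored anchors, and records that certain stored anchors are *separated* from certain sites. Given a local frame $F_p=(R_p,x^\circ,z^\circ,E^\circ)$, it takes the oldest stored anchor $(R',x^\circ,z')$ such that
$$\lambda(z')=\lambda(z^\circ),\qquad |z'|\le|z^\circ|,$$
and which is not separated from the site. If there is none, it stores and takes the anchor of $F_p$. The frame $F'=(R',x^\circ,z',E^\circ)$ is the *representative* of $F_p$. The type of a stored anchor is the type of the site which supplied it.

The learner cannot compute types, but the next lemma lets it prove that two types differ.

**Lemma 8 (transfer):** Let $F_1=(R_1,y,z,E)$ and $F_2=(R_2,y,z',E)$ be frames with $\lambda(z)=\lambda(z')$. Assume one of the following.

(I) $R_1=\beta\gamma_1$ and $R_2=\beta\gamma_2$ are unambiguous, and no word of $\beta$ shorter than $|y|+k$ is comparable with $y$.

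(II) $k=1$, $R_1=\beta\gamma_1$ and $R_2=\beta\gamma_2$ are deterministic, $y\in\beta$ has no proper prefix in $\beta$, and $E\supseteq\Lambda-FL(\beta)$.

Let $s\in\Gamma^*$. Suppose that $F_1$ passes all *test words* $tqr$, where $t$ is a prefix of $s$, $q$ is a prefix of $z'$ and $r$ is a suffix of $z$. Then the two bodies contain the same prefixes of $s$, and $F_2$ passes $s$.

**Proof:** Assume (I). Since $yz\in R_1$, some suffix of $z$ is in $\gamma_1$. Let $g$ be the shortest. Call the words $tq$ above *stems*. A prefix of a stem is a stem. Exits refer to $F_1$ unless stated otherwise.

*Claim 1. A stem $a\in\beta$ has an exit of length at most $|a|-k$.*

The test word $ag$ is in $R_1$. So $ag=t_1r$ with $t_1$ an exit and $yr\in R_1$. In the factorization of $yr$, the $\beta$-part has length at least $|y|+k$. The $\gamma_1$-part is a suffix of $ag$, so it is not shorter than $g$. Thus $|r|\ge k+|g|$.

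*Claim 2. If $t_1$ is an exit of a stem $t_1v$, then $t_1v\in R_2\iff yv\in R_2$.*

The stem is a test word, so it has no other exit. By Claim 1, none of its prefixes shorter than $|t_1|+k$ is in $\beta$. Similarly, by (I), no prefix of $yv$ shorter than $|y|+k$ is in $\beta$. It suffices to show that
$$t_1q\in\beta\iff yq\in\beta\quad\text{for all prefixes }q\text{ of }v. \tag{3}$$
Both sides are false for $|q|<k$. For $|q|\ge k$, the test word $t_1qg$ has exit $t_1$, so $t_1qg\in R_1\iff yqg\in R_1$.

Suppose $t_1q\in\beta$. Then $yqg$ has a factorization $(yq_0)h$, and $q_0$ is a prefix of $q$ by the choice of $g$. If $q_0\ne q$, induction gives $t_1q_0\in\beta$, and $t_1qg$ has two factorizations. So $yq\in\beta$. The converse is symmetric.

We now compare the bodies on prefixes $t$ of $s$, by induction on $|t|$. As $\lambda(z)=\lambda(z')$, the condition on proper prefixes in Definition 2 is the same for both frames. We may assume that it holds.

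If $t\in I_{F_1}$, Claim 2 applied to $tz'$ gives $tz'\in R_2$. Conversely, let $tz'\in R_2$. It has a prefix in $\beta$, so by Claim 1 we can write $tz'=t_1v$ with $t_1$ an exit. Our assumption gives $|t_1|\ge|t|$. Claim 2 gives $yv\in R_2$, so $v=z'$ by (A2). Hence $t=t_1\in I_{F_1}$.

Thus $s$ has the same exits in both frames, and at most one. If it has one, Claim 2 shows that $F_2$ passes $s$. If it has none, Claim 1 shows that $s$ has no prefix in $\beta$, so $s\notin R_2$.

Now assume (II). By Lemma 3(ii) the bodies are equal, and a word without an exit is not in $R_2$. Let $s=t_1v$ with $t_1$ an exit, so $t_1\in\beta$. By determinism, in either product, the $\beta$-part of a word beginning with $t_1$ is not shorter than $t_1$. The same holds for $y$. So it again suffices to prove (3). Both sides are true for $q=\varepsilon$. The induction step is the one above, with $g=z$. □

Two procedures use this lemma.

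**Compare$(F,p,s)$** is invoked when the representative $F'$ fails on $s$, or when $s$ is in exactly one of $I_{F_p}$ and $I_{F'}$. It tries $F_p$ on the test words of Lemma 8, with $F_1=F_p$ and $F_2=F'$.

- If $F_p$ passes them all, it separates the site from the anchor of $F'$.
- If $F_p$ fails on $s'$ and the port is a call, it revises the call.
- If $F_p$ fails on $s'$ and the port is a jump, it finds a word $s''$ on which $F$ fails and invokes Repair$(F,s'')$.

**Repair$(F',s)$** is invoked when a reached frame $F'$ fails on $s$. Then $F'\ne F_0$. It invokes Compare$(F,p,s)$ for the port through which $F'$ was first reached in the current round.

**Lemma 9:** Both procedures end with a revision or a new separation. A site is never separated from an anchor of its own type.

**Proof:** We first find $s''$. Suppose that $F$ passes $ps'$, and also $p\bar xr$ whenever $s'=tr$ with $t$ an exit in $F_p$. Since $I_{F_p}=p^{-1}I_F$, the exits of $s'$ correspond to the exits of $ps'$ of length at least $|p|$. So $s'$ has at most one exit. If it has none, then $s'\notin R_p$, for otherwise $ps'\in R$ would have no exit. If $s'=tr$ with exit $t$, then neither $ptr$ nor $p\bar xr$ has an exit shorter than $p$, and
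$$tr\in R_p\iff yr\in R\iff\bar xr\in R_p.$$
Thus $F_p$ passes $s'$, a contradiction. One of the words considered is therefore a suitable $s''$. Each invocation of Repair moves towards the root, so the recursion ends.

For the second assertion, suppose the types are equal. We check that Lemma 8 applies. For $k\ge2$, (I) holds by Lemmas 5(c) and 7(b), because $x^\circ\in Y(x)$. For $k=1$, the word $x^\circ$ is a prefix of the candidate, so it has no proper prefix in $\alpha$. If $x^\circ\notin\alpha$, then (I) holds. If $x^\circ\in\alpha$, the port is a call, and (II) holds by Lemma 7(c). In each case $F_p$ must fail on some test word. □

### (step 4) constructs a hypothesis grammar

The grammar $H$ has nonterminals $A_F$ and $D_{F,p}$ for the reached frames and their ports, and $C_{F,p}$ for the calls. The start symbol is $A_{F_0}$. The *intended languages* of $A_F$ and $D_{F,p}$ are $I_F$ and $p^{-1}I_F$. For $F=(R,y,z,E)$ the rules are as follows, where $F'$ is the representative of $F_p$.

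| Rule | Condition |
|---|---|
| $A_F\to\varepsilon$ | $\varepsilon\in I_F$ |
| $A_F\to bD_{F,b}$ | $b\in\Sigma$ |
| $D_{F,p}\to A_{F'}$ | $p$ is a jump |
| $D_{F,p}\to A_{F'}C_{F,p}$ | $p$ is a call |
| $C_{F,p}\to\varepsilon$ | the call is closing |
| $C_{F,p}\to wD_{F,y_jw}$ | $w\in\Sigma^k$, $d(w)=j\in J$, and $w\notin E$ if the call is closing |

A port without a candidate has no rule. Let $H_B$ be obtained by deleting all nonterminals which derive no word of length at most $B$, with the rules that mention them. If the start symbol is deleted, $H_B$ generates the empty language. The two grammars agree on words of length at most $B$.

Every lookahead which can follow $A_F$, $D_{F,p}$ or $C_{F,p}$ belongs to $E$. This follows by induction on derivations. A jump keeps the set $E$. In a call, $C_{F,p}$ either begins with a word of $E_d$, or derives $\varepsilon$, in which case $E\subseteq E_d$ since (O2) does not occur.

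So $H_B$ is LL($k$) unless it has a *conflict*: a frame $F$ with $\varepsilon\in I_F$, a nonempty word $t\in L_{H_B}(A_F)$, and $g\in E$ with $\lambda(tg)\in E$.

For $k=1$ there is no conflict, because $\varepsilon\in I_F$ and $b\in E$ imply $R_b=\emptyset$. For $k\ge2$, the learner enumerates the leftmost derivations from $A_F$ until they end or produce $k$ letters. There are constantly many, each with $O(k)$ pending nonterminals. It completes them with shortest words. This finds a conflict with $|t|=O(k(B+1))$ if there is any.

If $t\in I_F$, then $tg$ has two exits, and the learner invokes Repair$(F,tg)$. Otherwise it invokes Diagnose$(A_F,t)$.

### (step 5) diagnoses the hypothesis grammar

We need one lemma on the rules of a call.

**Lemma 10:** Let $p$ be a call of $F=(R,y,z,E)$ with candidate $x$, and let $t\in\Sigma^*$. Suppose that $F_p$ passes $t'z$ for every prefix $t'$ of $t$.

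(a) If $pt\in I_F$, then $t=t_1t_2$, where $t_1$ is the exit of $tz$ in $F_p$, and $xt_2z\in R_p$. Either $|t_2|\ge k$, or $t_2=\varepsilon$ and the call is closing.

(b) If in (a) $|t_2|\ge k$ and $t_2z$ is not an error (E2), then $C_{F,p}$ has a rule beginning with $\lambda(t_2)$.

(c) Let $t=t_1t_2$ with $t_1\in I_{F_p}$. If $t_2=\varepsilon$ and the call is closing, then $pt\in I_F$. If $C_{F,p}\to wD_{F,y_jw}$ is a rule with $w=\lambda(t_2)$, and $qz$ is not an error (E2) for any prefix $q$ of $t_2$ with $|q|\ge k$, then $pt\in I_F\iff y_jt_2\in I_F$.

**Proof:** (a) By (2), $tz\in R_p$. So $tz=t_1r$ with $t_1$ an exit and $xr\in R_p$. Since (O1) does not occur, $r=t_2z$ for some $t_2$. If $|t_2|<k$, then $xt_2\in Y(x)$, and the definition of a call gives the assertion.

(b) The value $d(\lambda(t_2))$ is neither $inner$ nor $dead$. So the rule can be missing only if the call is closing and $\lambda(t_2)\in E$. In that case $k=1$ and $pt_1z\in R$, which contradicts $pt\in I_F$.

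(c) In both cases $t_1$ is the unique exit of $tz$ in $F_p$. Consider a prefix $t'$ of $t$ with $pt'\in I_F$ and $|t'|<|t_1|+k$, and apply (a) to $t'$. If its second part had length at least $k$, then $tz$ would have an exit shorter than $t_1$. So $k=1$, the call is closing, and $t'\in I_{F_p}$. The letter following $t'$ in $t$, if any, is then outside $E$. For $t'\ne t_1$ this holds because $E\subseteq E_d$ and the exit is unique. For $t'=t_1$ it holds by the condition on the rule.

Hence these prefixes $t'$ never violate the condition in (2), for any prefix of $t$. If $t_2=\varepsilon$, then $tz=t_1z_x\in R_p$, and (2) gives $pt\in I_F$.

In the other case, no proper prefix of $y_jw$ is an exit of a word beginning with $y_jw$. This follows from (A1), together with $w\notin E$ when $j=|y|$. For each prefix $q$ of $t_2$ with $|q|\ge k$, the hypotheses give
$$t_1qz\in R_p\iff xqz\in R_p\iff y_jqz\in R.$$
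By (2) and Definition 2, the statements $pt_1q\in I_F$ and $y_jq\in I_F$ thus satisfy the same recursion on $q$. So they are equivalent. □

**Diagnose$(X,t)$** is invoked when $X$ is *wrong on* $t$, that is, when $t$ belongs to exactly one of $L_H(X)$ and the intended language of $X$. The invocation is *positive* if $t$ is in the intended language, and *negative* otherwise. A counterexample $v$ to $H$ starts Diagnose$(A_{F_0},v)$.

1. If $X=A_F$, then $t=bt'$ for some $b\in\Sigma$. Continue with $(D_{F,b},t')$.
2. If $X=D_{F,p}$ and there is no candidate, then the invocation is positive and $tz\in R_p$. If $V=\emptyset$, insert $tz$. Otherwise add $Y(v')$ to $W$, where $v'\#^k=tz$. Stop.
3. If $p$ is a jump and $t$ is in exactly one of $I_{F_p}$ and $I_{F'}$, invoke Compare$(F,p,t)$ and stop. For any other jump, continue with $(A_{F'},t)$.
4. If $p$ is a call, proceed as follows.
   - (i) If $F_p$ fails on $t'z$ for a prefix $t'$ of $t$, revise the call and stop. Otherwise split $t=t_1t_2$, by Lemma 10(a) in the positive case and by a derivation from $A_{F'}C_{F,p}$ in the negative case.
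   - (ii) In the positive case, if $|t_2z|<|z_x|$, insert $t_2z$ and stop.
   - (iii) If $t_1$ is in exactly one of $I_{F_p}$ and $I_{F'}$, invoke Compare$(F,p,t_1)$ and stop.
   - (iv) If $A_{F'}$ is wrong on $t_1$, continue with $(A_{F'},t_1)$.
   - (v) Otherwise, if $qz$ is an error (E2) for a prefix $q$ of $t_2$ with $|q|\ge k$, revise the call and stop.
   - (vi) Otherwise continue with $(D_{F,y_jw},w^{-1}t_2)$, where $w=\lambda(t_2)$ and $j=d(w)$.

We justify (vi). At that point $t_1$ is in both $I_{F_p}$ and $L_H(A_{F'})$. If $t_2$ were empty, Lemma 10 would put $t$ in both $L_H(D_{F,p})$ and $p^{-1}I_F$. So $|t_2|\ge k$, and $C_{F,p}$ has a rule for $w$, by the derivation or by Lemma 10(b). By Lemma 10(c), $D_{F,y_jw}$ is wrong on $w^{-1}t_2$.

Every continuation keeps the sign of the invocation. The word never grows, and it becomes shorter at least once in two continuations. So Diagnose ends with an *update*: an enlargement of $W$, an insertion, a revision or a separation.

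## 6. An Example Run

Let $k=1$ and $L_t=\{a^nb^n\mid n\ge0\}$. This language is LL(1) but not simple deterministic. Put $K_m=\{a^nb^{n+m}\#\mid n\ge0\}$. We follow only the ports $p=a$.

The root frame is $(K_0,\varepsilon,\#,\{\#\})$. Repeated diagnosis of $ab$ gives $W=\{\varepsilon,b\}$ and discards the candidate $\varepsilon$ at the root's port $a$. The candidate $b$ yields a closing call and the frame $F_1=(K_1,b,\#,\Lambda)$.

Diagnosis of $aabb$ leads, at the port $a$ of $F_1$, to the frame $F_2=(K_2,b,b\#,\Lambda)$. One error changes $d(b)$ from $dead$ to $0$.

Diagnosis of $aaabbb$ leads, at the port $a$ of $F_2$, to the local frame $(K_3,b,bb\#,\Lambda)$, again with $d(b)=0$. Its representative is $F_2$ itself, which closes the recursion. After the auxiliary nonterminals are eliminated, the hypothesis is
$$A_0\to\varepsilon\mid aA_1,\qquad A_1\to b\mid aA_2b,\qquad A_2\to b\mid aA_2b,$$
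and the teacher answers "yes".

## 7. The Correctness and the Time Complexity of the Learning Algorithm

By (step 4), every grammar submitted to the teacher is LL($k$). The algorithm halts only on "yes", so its output is correct. Every other round makes an update or increases $B$. We bound these events.

**Lengths.** Positive invocations of Diagnose start only from counterexamples of the teacher. They maintain $|tz|\le\ell+k$, where $z$ belongs to the current frame. This holds at the root. It is preserved by 4(ii) and by the condition $|z'|\le|z^\circ|$ in (step 3). Only positive invocations change $W$ or $V$. Hence the words of $W$ are shorter than $\ell+k$, and every anchor has $|y|\le\ell+2k$ and $|z|\le\ell+k$.

**Enlargements.** Suppose $W$ is enlarged at a site of type $(\alpha,\beta)$. Beforehand, $W\cap\alpha=\emptyset$ by Lemma 7(b). Afterwards $W$ contains the $\alpha$-part of $tz\in\alpha\gamma$. So there are at most $\tau$ enlargements, and $|W|\le\tau(\ell+1)|\Lambda|$.

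**Anchors and sites.** Classify the stored anchors $(R,y,z)$ by type, $y$ and $\lambda(z)$. Each $y$ is a word of $W$ followed by fewer than $k$ letters, so there are at most $\tau|W||\Lambda|^2$ classes. By Lemma 9, a newly stored anchor has a shorter $z$ than all earlier anchors of its class. The number of anchors, including the root, is therefore at most
$$m=1+\tau|W||\Lambda|^2(\ell+k).$$
The number of sites is at most $m(\ell+2k+1)|\Lambda|\mu$. Here $\mu$ counts the possible sets $M'$, so $\mu=2$ for $k=1$ and $\mu\le2^{|\Lambda|}$ for $k\ge2$.

**Other updates.** At one site, each insertion after the first shortens some $z_x$. So there are at most $1+|W|(\ell+k)$ insertions, and at most $|W|(\ell+k)$ pairs $(x,z_x)$. Each pair is revised $O(|\Lambda|(\ell+1))$ times for $k=1$, and at most $2^{|\Lambda|}(\ell+2k+1)$ times for $k\ge2$. A site takes part in at most $m$ separations.

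**Increases of $B$.** If $H$ is right on a counterexample $v$ to $H_B$, then $|v|>B$. So $B\le2\ell$, and it increases $O(\log(\ell+2))$ times.

**One round.** The set $E$ of a reached frame is either $\{\#^k\}$ or the current set $E_d$ of some site. So polynomially many frames are reached, even when the alphabet is not fixed. The prefix $u$ of each residual is a concatenation of at most $m$ ports. Repair visits each reached frame at most once, and at each visit its word grows by $O(\ell+k)$. The remaining operations are parsing, computing shortest words, and testing polynomially many words of polynomial length.

By Lemma 5, all these bounds are polynomial in the parameters of Theorem 4.

**Termination.** We must also exclude an infinite run in which $\ell$ grows without bound. The set $W$ changes at most $\tau$ times, so there are finitely many classes of anchors. Each class is finite, because its lengths $|z|$ decrease. So there are finitely many sites. Each site has finitely many updates, because the lengths $|z_x|$ decrease and each pair $(x,z_x)$ has finitely many return maps. Thus $H$ is eventually constant. After that, $B$ increases only until $H_B$ contains every nonterminal which derives a word. The next round must halt.

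This proves Theorem 4. □

## 8. Conclusion

LL(1) grammars are polynomial time learnable from MAT with LL(1) hypotheses. The same holds for LL($k$) grammars when $k$ and the alphabet are fixed. The role of the representative sample is taken by the set $W$, which the learner builds itself with at most one enlargement per type.

For $k\ge2$, the fixed alphabet is needed to bound the number of types and to enumerate sets of lookaheads. We do not know whether this restriction can be removed. The method also relies on every detour rejoining the known word (Lemma 5(b)). General deterministic pushdown automata lack this property, and our theorem does not cover them.
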